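# An elementary proof of global identification in dynamic panel models with interactive effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Mones proved that a first-order dynamic panel with a known number $r$ of interactive effects and serially uncorrelated errors is globally identified for almost all factor configurations, provided that $T\ge 2(r+1)$. Their theorem holds for every autoregressive coefficient, all positive error variances and every positive definite loading covariance. We give a short proof of the same statement. A false autoregressive coefficient forces one factor vector to satisfy an explicit formula with $r$ free parameters, and one further covariance restriction confines the resulting configurations to a null set. The proof uses linear algebra and two elementary facts about Lebesgue measure. It needs no resultants, no complex roots and no separate treatment of a zero coefficient.

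## 1 Introduction

This paper concerns the autoregressive panel
$$
y_{it}=\alpha y_{i,t-1}+\delta_t+\lambda_i'f_t+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{1}
$$
with $N$ large and $T$ fixed. Only the outcome $y_{it}$ is observed. It depends on its own lag, a time effect $\delta_t$, a vector $f_t$ of $r$ common factors with individual loadings $\lambda_i$, and a serially uncorrelated error $\varepsilon_{it}$. The question is whether the population moments of the outcome determine the parameters globally, in the sense of Rothenberg (1971).

For the static factor model, the classical sufficient condition is due to Anderson and Rubin (1956). For (1), Bai (2024) obtained local identification, and Bai and Mones (2025) obtained the global result. They showed that if $T\ge2(r+1)$, then for each admissible value of the other parameters, identification can fail only on a Lebesgue-null set of factors.

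Their proof rests on the observation that a candidate value of $\alpha$ must make certain off-diagonal minors vanish. They select two minors, remove the true root from each, and show that the resultant of the remaining polynomials is not identically zero. This last step is the long one. It requires a special family of factors, the complex roots of the first polynomial along that family, and the leading term of a determinant expansion of the second at each root. The case $\alpha=0$ needs a different argument.

In later work, Bai and Mones (2026) carry the common-root strategy over to ARMA$(1,q)$ panels, where the conclusion is for almost every value of the full parameter vector. Hayakawa and Yamagata (2026) use covariance restrictions in models with endogenous regressors, and their main identification results are local.

We prove the main result of Bai and Mones (2025), their Theorems 1 and 2, under the same assumptions. We keep their idea of using two off-diagonal minors, but we solve the first restriction for a factor vector instead of for the autoregressive coefficient. In that variable the restriction is linear. After the solution is substituted into the second minor, it remains only to check that one polynomial is not identically zero. A single column operation does this for all $r$ and all $\alpha$. No result of the earlier papers is assumed.

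Section 2 sets out the model and assumptions. Section 3 contains the theorems and their proofs. Section 4 concludes.

## 2 Framework

### 2.1 The model in matrix notation

Let $\mathbf F=(f_1,\dots,f_T)'$, let $\boldsymbol\Psi$ be the limiting cross-sectional covariance matrix of the loadings, and let $\mathbf D=\operatorname{diag}(d_1,\dots,d_T)$ collect the error variances. For $a\in\mathbb R$, let $\mathbf B_a$ be the $T\times T$ matrix with ones on the diagonal, $-a$ on the first subdiagonal and zeros elsewhere.

As in Bai and Mones (2025), the loadings are centered and the first equation is read as the projection of $y_{i1}$ on $(1,\lambda_i)$. The stacked model is then $\mathbf B_\alpha y_i=\delta+\mathbf F\lambda_i+\varepsilon_i$, and the limiting covariance matrix of $y_i$ is
$$
\boldsymbol\Sigma(\theta)=\mathbf B_\alpha^{-1}(\mathbf F\boldsymbol\Psi\mathbf F'+\mathbf D)(\mathbf B_\alpha^{-1})',\qquad \theta=(\alpha,\mathbf F,\boldsymbol\Psi,\mathbf D). \tag{2}
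$$
Their sampling assumptions (errors that are i.i.d. across units and martingale differences over time, and random or fixed loadings with convergent sample covariance) enter the identification problem only through (2).

### 2.2 Assumptions, definitions and useful results

**Assumption 1.** The number of factors $r\ge1$ is known, and $T\ge2(r+1)$.

**Assumption 2.** The admissible parameters are those with $\alpha\in\mathbb R$, all $d_t>0$, $\boldsymbol\Psi$ symmetric positive definite, and $\mathbf F=(\mathbf I_r,\mathbf F_2')'$ for an arbitrary $(T-r)\times r$ matrix $\mathbf F_2$.

Thus $f_1,\dots,f_r$ are the unit vectors $e_1,\dots,e_r$, while $f_{r+1},\dots,f_T$ are free.

**Definition.** A component of $\theta$ is *globally identified* at $\theta$ if it takes the same value at every admissible $\tilde\theta$ with $\boldsymbol\Sigma(\tilde\theta)=\boldsymbol\Sigma(\theta)$.

We use two standard facts. "Null" always refers to Lebesgue measure.

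**Lemma 1.** *The zero set of a nonzero polynomial on $\mathbb R^m$ is null.*

*Proof.* Regard it as a polynomial in the last variable. By induction on $m$, one of its coefficients is nonzero for almost every value of the other variables. For each such value there are finitely many roots. Apply Fubini's theorem. $\square$

**Lemma 2.** *A polynomial map $\mathbb R^m\to\mathbb R^m$ sends null sets to null sets.*

*Proof.* On any ball the map is Lipschitz, so it sends a cube of side $s$ in that ball into a cube of side $Ks$, with $K$ fixed. Covering by cubes of small total volume shows that a bounded null set has a null image. Take a countable union. $\square$

## 3 Global identification

### 3.1 Overview of the proof

**Theorem 1.** *Under Assumptions 1 and 2, fix any admissible $(\alpha,\boldsymbol\Psi,\mathbf D)$. Then $\alpha$ is globally identified for all $\mathbf F_2$ outside a null set.*

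**Theorem 2.** *Under the same conditions, $\mathbf D$, $\boldsymbol\Psi$ and $\mathbf F$ are also globally identified for all $\mathbf F_2$ outside a null set.*

The null sets may depend on $(\alpha,\boldsymbol\Psi,\mathbf D)$. If $\mathbf F_2$ has an absolutely continuous distribution, they have probability zero. This gives the almost sure formulation of Bai and Mones (2025).

Put $n=2r+2$. The proof of Theorem 1 uses only the first $n$ periods. Proposition 1 gives two restrictions on a candidate coefficient $a$. Proposition 2 solves the first for $f_n$ when $a\ne\alpha$. Proposition 3 shows that this solution does not automatically satisfy the second.

### 3.2 Intermediate results

Fix $(\alpha,\boldsymbol\Psi,\mathbf D)$. Since only (2) matters, we may compute with any random vector that has this covariance matrix. Take mutually uncorrelated $\lambda,\varepsilon_1,\dots,\varepsilon_T$ with $\operatorname{Var}(\lambda)=\boldsymbol\Psi$ and $\operatorname{Var}(\varepsilon_t)=d_t$, and set
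$$
z_t=f_t'\lambda+\varepsilon_t,\qquad y_0=0,\qquad y_t=\alpha y_{t-1}+z_t .
$$
Then $(y_1,\dots,y_T)'$ has covariance matrix $\boldsymbol\Sigma(\theta)$.

The residuals at a candidate coefficient $a$ are
$$
u_t\equiv y_t-ay_{t-1}=z_t+(\alpha-a)\sum_{s=1}^{t-1}\alpha^{t-1-s}z_s, \tag{3}
$$
where $\alpha^0=1$ even if $\alpha=0$. Hence, for each $k$, the variables $u_1,\dots,u_k$ have the same linear span as $z_1,\dots,z_k$. Moreover,
$$
\operatorname{Cov}(\varepsilon_s,u_t)=(\alpha-a)\,\alpha^{t-1-s}d_s\qquad(s<t). \tag{4}
$$
Quasi-differencing by $a$ and by $\alpha$ commute, so for $t\ge2$,
$$
w_t\equiv u_t-\alpha u_{t-1}=z_t-az_{t-1}=(f_t-af_{t-1})'\lambda+\varepsilon_t-a\varepsilon_{t-1}. \tag{5}
$$

Define two determinants of order $r+1$:
$$
\begin{aligned}
M_1(a,\mathbf F_2)&=\det\operatorname{Cov}\big((u_1,\dots,u_r,u_{r+1}),\,(u_{r+2},\dots,u_n)\big),\\
M_2(a,\mathbf F_2)&=\det\operatorname{Cov}\big((u_1,\dots,u_r,u_n),\,(u_{r+1},\dots,u_{n-1})\big).
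\end{aligned}
$$
Both are minors of $\operatorname{Var}(u)=\mathbf B_a\boldsymbol\Sigma(\theta)\mathbf B_a'$, and so are polynomials in $(a,\mathbf F_2)$. In the terminology of Bai and Mones (2025) they are *diagonal exclusion minors*, and the first proposition is their observation.

**Proposition 1.** *If $\boldsymbol\Sigma(\tilde\theta)=\boldsymbol\Sigma(\theta)$ for an admissible $\tilde\theta$ with $\tilde\alpha=a$, then $M_1(a,\mathbf F_2)=M_2(a,\mathbf F_2)=0$.*

*Proof.* By (2), $\operatorname{Var}(u)=\tilde{\mathbf F}\tilde{\boldsymbol\Psi}\tilde{\mathbf F}'+\tilde{\mathbf D}$. Neither minor involves a diagonal entry of this matrix. Both are therefore minors of order $r+1$ of $\tilde{\mathbf F}\tilde{\boldsymbol\Psi}\tilde{\mathbf F}'$, which has rank $r$. $\square$

To solve $M_1=0$ we impose two conditions on the factors, neither of which involves $a$:
$$
\kappa\equiv d_{r+1}-\sum_{j=1}^r\alpha^{r+1-j}d_jf_{r+1,j}\ne0,\qquad \det(f_{r+2},\dots,f_{n-1})\ne0. \tag{6}
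$$
Here $f_{r+1,j}$ is the $j$-th entry of $f_{r+1}$. Both expressions are nonzero polynomials in $\mathbf F_2$: the first has constant term $d_{r+1}>0$, and the second is the determinant of $r$ free vectors. By Lemma 1, (6) fails only on a null set.

**Proposition 2.** *Suppose that (6) holds, $a\ne\alpha$ and $M_1(a,\mathbf F_2)=0$. Then, for some $c=(c_{r+3},\dots,c_{n-1})\in\mathbb R^{r-1}$,*
$$
f_n=af_{n-1}+\sum_{t=r+3}^{n-1}c_t\,(f_t-af_{t-1}). \tag{7}
$$
*The sum is empty when $r=1$.*

*Proof.* Since $M_1=0$, some nontrivial linear combination $\xi$ of $u_{r+2},\dots,u_n$ is uncorrelated with $u_1,\dots,u_{r+1}$, and hence with $z_1,\dots,z_{r+1}$. Using $u_t=w_t+\alpha u_{t-1}$ repeatedly, write
$$
\xi=b\,u_{r+2}+\sum_{t=r+3}^n b_tw_t,
$$
with coefficients not all zero.

Because $f_j=e_j$ for $j\le r$, the loadings cancel from
$$
\eta\equiv z_{r+1}-\sum_{j=1}^rf_{r+1,j}z_j=\varepsilon_{r+1}-\sum_{j=1}^rf_{r+1,j}\varepsilon_j .
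$$
By (5), $\eta$ is uncorrelated with $w_t$ for $t\ge r+3$. So (4) gives $0=\operatorname{Cov}(\eta,\xi)=b(\alpha-a)\kappa$, and therefore $b=0$. Now (5) gives
$$
0=\operatorname{Cov}\big((z_1,\dots,z_r),\xi\big)=\boldsymbol\Psi\sum_{t=r+3}^nb_t(f_t-af_{t-1}).
$$
The sum vanishes because $\boldsymbol\Psi$ is nonsingular. If $k$ is the largest index with $b_k\ne0$, it follows that $f_k$ lies in the span of $f_{r+2},\dots,f_{k-1}$. By (6) this forces $k=n$. Dividing by $b_n$ yields (7) with $c_t=-b_t/b_n$. $\square$

**Remark.** The variable $\eta$ is the familiar device for removing loadings used by Holtz-Eakin, Newey and Rosen (1988) and Ahn, Lee and Schmidt (2013). The minor $M_1$ is also the first of the two selected by Bai and Mones (2025), and $\kappa$ is one of the factors in their formula for it. Their second minor differs from $M_2$ when $r\ge2$.

Formula (7) trades the $r$ entries of $f_n$ for the $r$ numbers $(a,c)$. Let $g$ collect the other free factor vectors, that is, the $f_t$ with $r<t\le T$ and $t\ne n$. For arbitrary $(g,a,c)$, let $\Phi(g,a,c)$ be the matrix $\mathbf F_2$ obtained by completing $g$ with the vector $f_n$ in (7). Then
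$$
\Phi:\mathbb R^{(T-r)r}\to\mathbb R^{(T-r)r}
$$
is a polynomial map between spaces of the same dimension.

**Proposition 3.** *The polynomial $P(g,a,c)=M_2\big(a,\Phi(g,a,c)\big)$ is not identically zero.*

*Proof.* For each $a$, choose
$$
f_{r+j}=e_j\quad(1\le j\le r),\qquad f_{n-1}=af_{n-2},
$$
and set $c$ and any remaining entries of $g$ to zero. By (5), $w_{n-1}=\varepsilon_{n-1}-a\varepsilon_{n-2}$.

In the matrix defining $M_2$, subtract $\alpha$ times the next-to-last column from the last. The last column becomes
$$
\operatorname{Cov}\big((u_1,\dots,u_r,u_n),\ \varepsilon_{n-1}-a\varepsilon_{n-2}\big).
$$
Its first $r$ entries vanish because $n-2>r$, and its last entry is given by (4). Thus, at the chosen point,
$$
P=(\alpha-a)\,(d_{n-1}-a\alpha d_{n-2})\,\det\operatorname{Cov}\big((u_1,\dots,u_r),(u_{r+1},\dots,u_{2r})\big). \tag{8}
$$
Each of the three factors is a nonzero polynomial in $a$. This is clear for the first. The second equals $d_{n-1}>0$ at $a=0$. The third equals $\det\boldsymbol\Psi>0$ at $a=\alpha$, where $u_t=z_t$. Their product is therefore nonzero for some $a$. $\square$

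### 3.3 Proof of Theorem 1

*Proof.* Suppose that $\mathbf F_2$ satisfies (6) and that $\boldsymbol\Sigma(\tilde\theta)=\boldsymbol\Sigma(\theta)$ for an admissible $\tilde\theta$ with $\tilde\alpha=a\ne\alpha$. By Proposition 1, both minors vanish. By Proposition 2, $\mathbf F_2=\Phi(g,a,c)$ for some $g$ and $c$, and then $P(g,a,c)=M_2(a,\mathbf F_2)=0$. Hence
$$
\mathbf F_2\in\Phi\big(\{P=0\}\big).
$$
The set $\{P=0\}$ is null by Proposition 3 and Lemma 1, so its image is null by Lemma 2. Since (6) also fails only on a null set, the theorem follows. $\square$

*The case of one factor.* Let $r=1$ and $T=4$. Condition (6) says that $d_2\ne\alpha d_1f_2$ and $f_3\ne0$. Formula (7) reads $f_4=af_3$, and (8) becomes
$$
(\alpha-a)(d_3-a\alpha d_2)\big(\Psi+(\alpha-a)(\Psi+d_1)\big).
$$
Under (6), identification of $\alpha$ can thus fail only where $P(f_2,f_3,f_4/f_3)=0$. This is in substance the one-factor illustration of Bai and Mones (2025), who substitute $a=f_4/f_3$ into the same minor. With $r$ factors, solving for $a$ would mean solving an equation of degree $r$, whereas solving for $f_n$ still gives the explicit formula (7).

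### 3.4 Global identification of $\mathbf F$, $\boldsymbol\Psi$ and $\mathbf D$

Once $\alpha$ is known, the problem is static. The remaining argument is that of Anderson and Rubin (1956, Theorem 5.1), which we include for completeness.

*Proof of Theorem 2.* The determinant of any $r$ rows of $\mathbf F$ is a nonzero polynomial in $\mathbf F_2$, since the free rows among them can be set equal to the missing unit vectors. By Lemma 1 and Theorem 1, outside a null set all these determinants are nonzero and $\alpha$ is globally identified. For such $\mathbf F_2$, the equality $\boldsymbol\Sigma(\tilde\theta)=\boldsymbol\Sigma(\theta)$ implies
$$
\tilde{\mathbf F}\tilde{\boldsymbol\Psi}\tilde{\mathbf F}'=\mathbf F\boldsymbol\Psi\mathbf F'+\mathbf D-\tilde{\mathbf D}.
$$

Fix $t$, and choose disjoint sets $I$ and $J$, each consisting of $r$ periods other than $t$. Take the submatrices of $\tilde{\mathbf F}\tilde{\boldsymbol\Psi}\tilde{\mathbf F}'$ and $\mathbf F\boldsymbol\Psi\mathbf F'$ with rows $(I,t)$ and columns $(J,t)$. Both are singular, and they agree except possibly in the corner entry $(t,t)$. Subtracting their determinants gives
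$$
(d_t-\tilde d_t)\det(\mathbf F_I\boldsymbol\Psi\mathbf F_J')=0,
$$
where $\mathbf F_I$ and $\mathbf F_J$ consist of the indicated rows of $\mathbf F$. The determinant is nonzero, so $\tilde d_t=d_t$.

Thus $\tilde{\mathbf D}=\mathbf D$ and $\tilde{\mathbf F}\tilde{\boldsymbol\Psi}\tilde{\mathbf F}'=\mathbf F\boldsymbol\Psi\mathbf F'$. The first $r$ columns of the last identity read $\tilde{\mathbf F}\tilde{\boldsymbol\Psi}=\mathbf F\boldsymbol\Psi$. Their top block gives $\tilde{\boldsymbol\Psi}=\boldsymbol\Psi$, and then $\tilde{\mathbf F}=\mathbf F$. $\square$

The time effects are recovered as $\delta=\mathbf B_\alpha\mu$, where $\mu$ is the population mean of the outcome vector.

## 4 Concluding remarks

For $T\ge2(r+1)$, global identification for almost all factors follows from a count of dimensions. The first minor leaves exactly as many free parameters as there are free factor coordinates, and the second removes one. The second restriction is easy to verify because setting $f_{n-1}=af_{n-2}$ turns the quasi-difference $w_{n-1}$ into pure idiosyncratic error.

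Bai and Mones (2025) also prove separate results for models with additive individual effects. There one factor is constant after the first period, so those models are not covered by an almost-everywhere statement about $\mathbf F_2$, and we have not treated them.
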